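\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A direct proof of the reconstruction theorem]
{A direct proof of the reconstruction theorem for convex Hamilton-Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Misztela and Plaskacz characterized the continuous initial functions that are recovered by solving a Hamilton-Jacobi equation forward and then backward in time, for Hamiltonians that are convex in the gradient and satisfy two Lipschitz-type conditions. We derive their theorem, under the same assumptions, from one elementary maximum argument, which replaces both the comparison principle and the Barron-Jensen theorem.

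\medskip
\noindent\textbf{Keywords.} Hamilton-Jacobi equations, backward viscosity solutions, reconstruction of initial data, inf-convolution.

\medskip
\noindent\textbf{Mathematics Subject Classification.} 35F21, 49L25, 49N45.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $T>0$ and consider the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\nabla_{t}\,u+H(x,\nabla_{x}\,u)=0\quad\text{in}\quad(0,T)\times\R^n.
\end{equation}
We solve it forward from an initial function $g_0$, keep only the result at time $T$, and solve it backward from there. The reconstruction problem asks for which $g_0$ this procedure returns $g_0$. To make the question precise we write $z=(t,x)$, $q=(q_0,p)$ for points of $\R\times\R^n$ and put
$$E(z,q)=q_0+H(x,p).$$
The set $\partial_+f(z)$ [respectively, $\partial_-f(z)$] consists of the gradients $\nabla\varphi(z)$ of all $C^1$ functions $\varphi$ for which $f-\varphi$ has a local maximum [respectively, minimum] at $z$. The phrase ``$E\leq0$ on $\partial_+f$'' means that $E(z,q)\leq 0$ for every interior point $z$ of the domain of $f$ and every $q\in\partial_+f(z)$. Similar phrases are read in the same way.

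\begin{Def}
Let $u,w\in C([0,T]\times\R^n)$. Then $u$ is a \emph{forward viscosity solution} of \eqref{HJ} if
$$E\leq 0\ \text{ on }\ \partial_+u\qquad\text{and}\qquad E\geq 0\ \text{ on }\ \partial_-u,$$
and $w$ is a \emph{backward viscosity solution} of \eqref{HJ} if
$$E\geq 0\ \text{ on }\ \partial_+w\qquad\text{and}\qquad E\leq 0\ \text{ on }\ \partial_-w.$$
\end{Def}

\begin{Def}[\cite{MP}]\label{rec}
Given $g_0\in C(\R^n)$, let $u$ be the unique forward viscosity solution of \eqref{HJ} with $u(0,\cdot)=g_0$, and let $w$ be the unique backward viscosity solution with $w(T,\cdot)=u(T,\cdot)$. The function $g_0$ is \emph{reconstructible in time $T$} if $w(0,\cdot)=g_0$.
\end{Def}

\begin{Ex}
For $n=1$, $H(x,p)=|p|$ and $g_0(x)=\cos x$ we have $u(t,x)=\min_{|s|\leq t}\cos(x+s)$. If $T\geq\pi$, then $u(T,\cdot)\equiv-1$ and $w\equiv-1$, so $g_0$ is not reconstructible in time $T$.
\end{Ex}

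Our aim is a simple proof of the main result of Misztela and Plaskacz \cite[Thm.~1.7]{MP}.

\begin{Th}\label{main}
Let $H:\R^n\times\R^n\to\R$ satisfy, for some $M\geq0$ and all $x,x',p,p'\in\R^n$,
\begin{equation}\label{A}\tag{A}
\left\{\begin{array}{l}
H(x,\cdot)\ \text{is convex},\\[0.5mm]
|H(x,p)-H(x,p')|\leq M(1+|x|)\,|p-p'|,\\[0.5mm]
|H(x,p)-H(x',p)|\leq M(1+|p|)\,|x-x'|.
\end{array}\right.
\end{equation}
A function $g_0\in C(\R^n)$ is reconstructible in time $T$ if and only if $g_0=v(0,\cdot)$ for some backward viscosity solution $v:[0,T]\times\R^n\to\R$ of \eqref{HJ}. For every such $v$, the solutions $u$ and $w$ from Definition \ref{rec} satisfy $u\geq w\geq v$ on $[0,T]\times\R^n$.
\end{Th}

Two proofs are given in \cite{MP}, both by way of an abstract result on pairs of monotone operators. One of them represents the solutions as value functions of Bolza problems with an extended-real-valued Lagrangian. The other rests on two theorems quoted from the monograph of Bardi and Capuzzo-Dolcetta. The first is the comparison principle for unbounded solutions \cite[Thm.~III.3.15]{BCD}, obtained by a localized doubling of variables. The second is the theorem of Barron and Jensen \cite{BJ}, \cite[Thm.~II.5.6]{BCD}, which transfers the inequality $E\leq0$ between $\partial_+f$ and $\partial_-f$. Its usual proof combines inf- and sup-convolutions, Rademacher's theorem, mollification, Jensen's inequality and the stability of viscosity solutions; see \cite{Hi} for a recent account.

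Backward viscosity solutions were studied earlier by Barron, Cannarsa, Jensen and Sinestrari \cite{BCJS}. For $H$ independent of $x$ and Lipschitz data, the time-reversed form of the criterion in Theorem \ref{main} follows quickly from the Hopf-Lax formula \cite{EZ1,EZ2}. This formula is not available for general $H$ satisfying \eqref{A}. Smooth $x$-dependent Hamiltonians in dimension one are treated in \cite{CPS}.

We observe that the inequality $E\leq 0$ does not have to be transferred. A function that satisfies it on either side can be compared with a forward solution directly, by one computation (Lemma \ref{key}). Of the tools listed above we keep only the two convolutions. In particular, the argument involves no integration, no Lagrangian and no trajectories. The only result on viscosity solutions that we quote is the classical existence theorem for bounded data. It serves solely to provide the functions $u$ and $w$ whose existence Definition \ref{rec} presupposes.

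The conclusion of Lemma \ref{key} is known, since it follows from local comparison and the Barron-Jensen theorem. Our contribution is its direct proof, which draws on earlier ideas. The convolution estimates are standard (cf.\ \cite{LL,BCD}), and inf-convolutions were applied to Barron-Jensen solutions by Barles \cite{Ba}. Choosing a direction of motion from the slope of an inf-convolution is a form of the extremal aiming of Krasovskii and Subbotin \cite{KS}, used in this way in \cite{CLSS}. The three inequalities that finish the proof of Theorem \ref{main} are those of the first proof in \cite{MP}.

Section \ref{prel} collects the preliminaries. We prove the lemma in Section \ref{comp} and Theorem \ref{main} in Section \ref{pmr}. In Section \ref{conv} we show that the inequality $u\geq v$ can fail without convexity.

\section{Preliminaries on convolutions and viscosity solutions}\label{prel}

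\noindent Assume \eqref{A}. Then for all $z,z',q$ we have
\begin{equation}\label{lip}
|E(z,q)-E(z',q)|\leq M(1+|q|)\,|z-z'|.
\end{equation}
Moreover, for every $z=(t,x)$ and $q=(q_0,p)$ there is a vector $d=(1,\xi)$ such that
\begin{equation}\label{dir}
|\xi|\leq M(1+|x|)\quad\text{and}\quad\langle q'-q,d\rangle\leq E(z,q')-E(z,q)\quad\text{for all } q'.
\end{equation}
Indeed, one can take for $\xi$ any subgradient of $H(x,\cdot)$ at $p$.

\medskip
Let $Q\subset\R^{1+n}$ be compact, $f\in C(Q)$ and $k>0$. The inf- and sup-convolution of $f$ are defined for $z\in Q$ by
$$f^-_k(z)=\min_{y\in Q}\,\{f(y)+k|z-y|^2\},\qquad f^+_k(z)=\max_{y\in Q}\,\{f(y)-k|z-y|^2\}.$$
If $y$ attains the extremum in $f_k^\pm(z)$, we call $q=\pm2k(y-z)$ a \emph{slope} of $f_k^\pm$ at $z$. By the definition of $\partial_\pm$,
\begin{equation}\label{touch}
q\in\partial_\pm f(y)\quad\text{whenever}\quad y\in\operatorname{int}Q.
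\end{equation}
Using the same $y$ as a competitor at another point $z'\in Q$ and expanding the square, we get for the respective slopes
\begin{align}
f_k^-(z')&\leq f_k^-(z)+\langle q,z'-z\rangle+k|z'-z|^2,\label{below}\\
f_k^+(z')&\geq f_k^+(z)+\langle q,z'-z\rangle-k|z'-z|^2.\label{above}
\end{align}
Using $z$ itself as a competitor, we see that both $k|z-y|^2$ and $|f_k^\pm(z)-f(z)|$ are at most $|f(y)-f(z)|$. Let $k\to\infty$. Since $f$ is bounded, $|z-y|\to0$. Since $f$ is uniformly continuous, it follows that $|f(y)-f(z)|\to0$. Therefore
\begin{equation}\label{small}
f_k^\pm(z)\to f(z)\qquad\text{and}\qquad(1+|q|)\,|z-y|=|z-y|+2k|z-y|^2\to0,
\end{equation}
uniformly in $z\in Q$ and in the choice of $y$.

\medskip
Finally, we recall a special case of the existence theorem of Souganidis \cite{So}. It does not require convexity, and it is used only in Corollary \ref{wp}.

\begin{Th}\label{exist}
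Let $G:\R^n\times\R^n\to\R$ satisfy, for some $C\geq 0$ and all $x,x',p,p'\in\R^n$,
$$|G(x,0)|\leq C,\qquad |G(x,p)-G(x',p')|\leq C(1+|p|)\,|x-x'|+C\,|p-p'|.$$
Then for every bounded, uniformly continuous $g:\R^n\to\R$ the equation $\nabla_t\,u+G(x,\nabla_x\,u)=0$ has a forward viscosity solution on $[0,T]\times\R^n$ with $u(0,\cdot)=g$.
\end{Th}

\section{One-sided comparison}\label{comp}

\noindent We call a continuous function $f$ a \emph{one-sided subsolution} if there is a sign $\sigma\in\{+,-\}$ such that $E\leq0$ on $\partial_\sigma f$. Forward viscosity solutions have this property with $\sigma=+$, and backward ones with $\sigma=-$. For $R>1$ we set
$$Q_R=[0,T]\times\{\,|x|\leq R\,\},\qquad D_R=\{\,(t,x)\in Q_R\mid(1+|x|)\,e^{Mt}\leq R\,\}.$$
Every bounded subset of $[0,T]\times\R^n$ lies in $D_R$ for all large $R$.

\begin{Lem}\label{key}
Assume \eqref{A}. Let $f\in C(Q_R)$ be a one-sided subsolution, and let $u\in C(Q_R)$ satisfy $E\geq0$ on $\partial_-u$. If $f(0,\cdot)\leq u(0,\cdot)$, then $f\leq u$ on $D_R$.
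\end{Lem}

\begin{proof}
For small $\eta>0$ the set $K=\{(t,x)\in D_R\mid\eta\leq t\leq T-\eta\}$ is a nonempty compact subset of $\operatorname{int}Q_R$. Put $F=f_k^{\sigma}$ and $U=u_k^-$, the convolutions being taken over $Q_R$. By \eqref{touch}, \eqref{small} and \eqref{lip}, for all large $k$ and all $z\in K$,
\begin{equation}\label{approx}
\begin{aligned}
E(z,q)&\leq\eta&&\text{for every slope $q$ of $F$ at $z$},\\
E(z,q)&\geq-\eta&&\text{for every slope $q$ of $U$ at $z$}.
\end{aligned}
\end{equation}
Fix such a $k$, and let $z=(t,x)$ maximize $\Phi=F-U-3\eta t$ over $K$. We claim that $t=\eta$.

Suppose that $t>\eta$. Take a slope $q$ of $U$ at $z$ and the vector $d=(1,\xi)$ given by \eqref{dir}. For $0<h\leq t-\eta$ the point $z_h=z-hd$ belongs to $K$, because
$$1+|x-h\xi|\leq(1+|x|)(1+Mh)\leq(1+|x|)\,e^{Mh}.$$
Let $q_h$ be a slope of $F$, taken \emph{at $z_h$ if $\sigma=-$, and at $z$ if $\sigma=+$}. In both cases \eqref{below} and \eqref{above} give
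\begin{align*}
F(z)-F(z_h)&\leq h\langle q_h,d\rangle+kh^2|d|^2,\\
U(z_h)-U(z)&\leq-h\langle q,d\rangle+kh^2|d|^2.
\end{align*}
Since $|q_h|\leq2k\operatorname{diam}Q_R$, in both cases \eqref{approx} and \eqref{lip} also give $E(z,q_h)\leq\eta+O(h)$ as $h\to0$. We add the two displayed inequalities and apply \eqref{dir} and \eqref{approx}:
\begin{align*}
0\leq\frac{\Phi(z)-\Phi(z_h)}{h}&\leq\langle q_h-q,d\rangle-3\eta+O(h)\\
&\leq E(z,q_h)-E(z,q)-3\eta+O(h)\leq-\eta+O(h).
\end{align*}
This is false for small $h$, and the claim is proved. Consequently,
$$F-U\leq3\eta T+\max_{|x|\leq R}\,(F-U)(\eta,x)\quad\text{on}\quad K.$$
Letting $k\to\infty$ and then $\eta\to0$, we obtain $f\leq u$ at all points of $D_R$ with $0<t<T$. The case $t=0$ is assumed, and the case $t=T$ follows by continuity.
\end{proof}

To reverse time, put $\hat f(t,x)=-f(T-t,x)$ and $\hat H(x,p)=H(x,-p)$. Then $\hat H$ satisfies \eqref{A}, and
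$$(q_0,p)\in\partial_\pm f(t,x)\iff(q_0,-p)\in\partial_\mp\hat f(T-t,x).$$
Thus $w$ is a backward viscosity solution for $H$ if and only if $\hat w$ is a forward one for $\hat H$. Likewise, $f$ is a one-sided subsolution for $H$ if and only if $\hat f$ is one for $\hat H$.

\begin{Cor}\label{ext}
Assume \eqref{A}. Let $u$ be a forward and $w$ a backward viscosity solution of \eqref{HJ}, and let $f$ be a one-sided subsolution on $[0,T]\times\R^n$.
\begin{enumerate}
\item[\textup{(a)}] If $f(0,\cdot)\leq u(0,\cdot)$, then $f\leq u$.
\item[\textup{(b)}] If $w(T,\cdot)\leq f(T,\cdot)$, then $w\leq f$.
\end{enumerate}
\end{Cor}

\begin{proof}
For (a), let $R\to\infty$ in Lemma \ref{key}. For (b), apply (a) to $\hat f$, $\hat w$ and $\hat H$.
\end{proof}

For completeness we check that Definition \ref{rec} is meaningful.

\begin{Cor}\label{wp}
Assume \eqref{A} and let $g\in C(\R^n)$. Then \eqref{HJ} has exactly one forward viscosity solution with $u(0,\cdot)=g$ and exactly one backward viscosity solution with $w(T,\cdot)=g$.
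\end{Cor}

\begin{proof}
Uniqueness follows from Corollary \ref{ext}. Let $\pi_R$ be the projection of $\R^n$ onto the ball $\{|x|\leq R\}$. Theorem \ref{exist} gives a forward solution $u_R$ for the Hamiltonian $H(\pi_R(x),p)$ and the initial function $g\circ\pi_R$. These data agree with $H$ and $g$ for $|x|\leq R$, so Lemma \ref{key} yields $u_{R'}=u_R$ on $D_R$ for all $R'\geq R$. The function equal to $u_R$ on each $D_R$ is the required $u$. Time reversal gives $w$.
\end{proof}

\section{Proof of the main result}\label{pmr}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u$ and $w$ be as in Definition \ref{rec}. If $g_0$ is reconstructible, we can take $v=w$.

Conversely, let $v$ be any backward viscosity solution with $v(0,\cdot)=g_0$. Each of $u$, $v$, $w$ is a one-sided subsolution, and we use each of them once as $f$ in Corollary \ref{ext}:
\begin{align*}
v(0,\cdot)=u(0,\cdot)\quad&\Longrightarrow\quad v\leq u&&\text{by (a) with } f=v,\\
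w(T,\cdot)=u(T,\cdot)\quad&\Longrightarrow\quad w\leq u&&\text{by (b) with } f=u,\\
v(T,\cdot)\leq u(T,\cdot)=w(T,\cdot)\quad&\Longrightarrow\quad v\leq w&&\text{by (b), applied to $v$, with } f=w.
\end{align*}
Hence $u\geq w\geq v$. At $t=0$ this reads $g_0\geq w(0,\cdot)\geq g_0$, so $g_0$ is reconstructible in time $T$.
\end{proof}

\section{Is convexity needed?}\label{conv}

\noindent Convexity entered the proof only through \eqref{dir}. When $\sigma=-$, the slope $q_h$ is determined after the direction $d$ has been chosen, so one direction has to serve for all $q'$. The following example shows that Theorem \ref{main} fails if convexity is removed from \eqref{A}, even for a Hamiltonian covered by Theorem \ref{exist}.

\begin{Ex}
Let $n=1$, $H(x,p)=1-|p|$ and
$$v(t,x)=-|x|,\qquad u(t,x)=-\max\{\,|x|,\,t\,\}.$$
Both functions are concave and piecewise affine. They satisfy \eqref{HJ} where they are differentiable, and their sets $\partial_-$ are empty elsewhere. On $\partial_+v(t,0)=\{0\}\times[-1,1]$ we have $E\geq0$. For $|x|=t>0$ the set $\partial_+u(t,x)$ is the segment joining $(-1,0)$ and $(0,-x/|x|)$, on which $E=0$. Thus $v$ is a backward and $u$ is a forward viscosity solution, and $u(0,\cdot)=v(0,\cdot)$. However, $u(t,0)=-t<0=v(t,0)$ for $t>0$.
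\end{Ex}

\end{document}
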